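# Pure Exploration at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A pure exploration algorithm samples the $K$ arms of a bandit until it can answer a query with error probability at most $\delta$. As $\delta\to0$, its cost is governed by a two-player game. At a fixed $\delta$ that game can be far off, and what should replace it has been understood only for particular queries.

We give a replacement for general queries. It has an extra move, which selects a reference bandit, and its payoff is a power divergence whose order depends on $\delta$. For every $\delta\le1/10$, its value determines up to a factor $O(\ln 2m)$ how fast a $\delta$-correct algorithm can be on a prescribed set of bandits. It also tells which instance-dependent bounds can be achieved. Here $m$ counts convex pieces in the description of the problem. It is at most $K^2$ for gap-dependent Best Arm Identification under any convex structure. The constants are universal, the observation laws are arbitrary dominated ones, and the logarithm cannot be removed.

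Our algorithm never estimates the bandit. It solves a known convex problem in each round, and gathers evidence at a rate that is guaranteed for every sequence of observations.

## 1 Introduction

We ask how many experiments are needed to answer a query about a stochastic environment at a given level of confidence. The limit of very high confidence is well understood [5, 11]. Degenne, Koolen and Ménard [8] obtained general upper bounds at finite confidence by solving the asymptotic game with online learners. They closed by asking for general lower bounds that would reveal the optimal sample complexity at all confidence levels. We answer that question, up to a logarithmic factor, for problems made of few convex pieces. We first set up the problem and the two games, then summarise the results and earlier work.

A bandit $\mu=(\mu^1,\dots,\mu^K)$ is a tuple of probability laws on a measurable space $\mathcal X$. All laws have densities with respect to one $\sigma$-finite measure $\nu_0$, and we identify them with their densities. A problem consists of a set $\mathcal M$ of bandits and a map $i^*$ from $\mathcal M$ to a finite set $\mathcal I$, taking at least two values. We write $\neg i=\{\lambda\in\mathcal M:i^*(\lambda)\ne i\}$. An algorithm, possibly randomised, samples arms, stops at a time $\tau$ and recommends $\hat\imath$. It is *$\delta$-correct* if $\mathbb P_\lambda(\tau<\infty,\ \hat\imath\ne i^*(\lambda))\le\delta$ for all $\lambda\in\mathcal M$.

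Let $d$ be the relative entropy. For a bandit $\xi$ and a set of bandits $\Lambda$, define

$$
\frac1{T(\xi,\Lambda)}=\max_{w\in\triangle_K}\ \inf_{\lambda\in\Lambda}\ \sum_k w^k d(\xi^k,\lambda^k).
$$

The Pure Exploration Game [7] has value $1/T^*(\mu)$, where $T^*(\mu)=T(\mu,\neg i^*(\mu))$. The asymptotic cost $T^*(\mu)\ln(1/\delta)$ is that of checking an answer when one already knows where to look. It leaves out the cost of finding out where to look.

That second cost cannot be seen at a single bandit, since an algorithm may be tailored to it. We therefore fix a non-empty *target set* $A\subseteq\mathcal M$, and require correctness on $\mathcal M$ and speed on $A$. Let $n_{\delta,\varepsilon}(A)$ be the least $n$ such that some $\delta$-correct algorithm has $\mathbb P_\mu(\tau>n)\le\varepsilon$ for all $\mu\in A$. Let $\bar n_\delta(A)$ be the infimum of $\sup_{\mu\in A}\mathbb E_\mu[\tau]$ over $\delta$-correct algorithms. Instance-dependent bounds are handled by taking their level sets as targets.

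For $\gamma\in(0,1)$, let $h_\gamma(q,p)=1-\int q^{1-\gamma}p^\gamma\,d\nu_0$. Our game is

$$
V_{\alpha,\beta}(A)=\inf_{\xi}\ \max_{w\in\triangle_K}\ \inf_{\mu\in A,\ \lambda\in\neg i^*(\mu)}\ \sum_k w^k\Big[h_\alpha(\xi^k,\mu^k)+h_\beta(\xi^k,\lambda^k)\Big]. \tag{1}
$$

The reference $\xi$ ranges over all bandits, inside $\mathcal M$ or not. It stands for what the data look like. For each pair $(\mu,\lambda)$, the learner must either refute $\lambda$, which it needs in order to stop, or refute $\mu$, which excuses it for being late. We set

$$
G_{\delta,\varepsilon}(A)=\frac1{V_{\alpha,\beta}(A)}\quad\text{with}\quad\alpha=\frac1{\ln(1/\varepsilon)},\ \ \beta=\frac1{\ln(1/\delta)},\qquad\text{and}\qquad G_\delta=G_{\delta,1/10}.
$$

**Our contributions.** Suppose that $A$ and the sets $\neg i$ are unions of convex sets, forming $m$ pairs. We prove that for all $\delta\le\varepsilon\le1/10$,

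$$
c\,G_{\delta,\varepsilon}(A)\ \le\ n_{\delta,\varepsilon}(A)\ \le\ (4+3\ln m)\,G_{\delta,\varepsilon}(A),
$$

and likewise in expectation (Theorem 2). There is no lower-order term, and no further dependence on $K$ or on the distributions. We deduce a criterion, necessary and sufficient up to logarithms, for a function of $\mu$ to bound the sample complexity of some $\delta$-correct algorithm (Theorem 3).

For the exponential families of [8], the game reduces to a formula with two characteristic times, and the bounds match up to a constant once $\varepsilon\le1/m$ (Theorem 4). For Bernoulli arms we also obtain leading constants.

**Related work.** The asymptotic constant is now known for general dominated models [9]. At moderate confidence, Simchowitz, Jamieson and Recht [22] showed that $T^*$ can be misleading, and proved finer bounds for Best Arm and Top-$k$. Gaussian Best Arm Identification has since been resolved up to constants [1, 25]. For general Gaussian queries, Chen et al. [4] bound the overhead by $T^*$ times a polynomial in $K$, up to logarithms, and show that some problems need a factor $K$. General upper bounds also appear in [8, 21]. These results do not say which overhead a given problem requires.

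The closest work concerns the decision-estimation coefficient. Foster, Golowich and Han [10] bound the minimax risk from both sides using a reference outside the model, with a gap of $\ln|\mathcal M|$. For noiseless queries this idea goes back to Hegedüs [13]. Chen and Rakhlin [3] and Liu, Wei and Zimmert [18] replace the number of models by the number of convex sets covering them, building on exploration by optimisation [17]. We take both ideas from that line, and at constant $\delta$ our Theorem 2 is a result of the same kind. Those coefficients use a single divergence, so they do not separate the price of searching from the price of confidence. That separation, with matching dependence on $\delta$ in both bounds, is what is new here. Wagenmaker and Foster [24] study the onset of instance optimality for regret.

For two simple hypotheses and no choice of arm, Pensia, Jog and Loh [20] showed that $h_\gamma$ with $\gamma$ of order $1/\ln(1/\delta)$ gives the sample complexity. We borrow this payoff. A min-max-min game with relative entropy bounds fixed-budget error exponents in [16]. Lemma 1 extends the classical tests between convex sets of Le Cam and Birgé (see [12]), and its proof uses a variant of Sibson's information centre [23].

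## 2 Matching sample complexity bounds at finite confidence

Algorithm 1 has three ingredients: a test supermartingale for each convex piece, exponential weights on pairs of pieces, and a one-round design that forces the total weight down.

### 2.1 Model and assumption: finitely many convex cells

A set of bandits is convex if it is closed under $(\mu,\lambda)\mapsto(\theta\mu^k+(1-\theta)\lambda^k)_k$ for $\theta\in[0,1]$. Let $A_i=\{\mu\in A:i^*(\mu)=i\}$.

**Assumption 1.** For each $i$ with $A_i\ne\emptyset$, the sets $A_i$ and $\neg i$ are finite unions of non-empty convex sets. We call these the *target cells* and the *alternative cells* of $i$. A *pair* $(B,\Lambda)$ consists of a target cell and an alternative cell of the same answer. There are $m$ pairs in total.

A set that is used in several roles counts as several cells. Every finite model satisfies the assumption, for every $A$, with $m\le|\mathcal M|^2$.

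For Best Arm Identification, take the bandits with a unique best arm in any convex class. Examples are Bernoulli arms with linear, Lipschitz or unit-sum means, and nonparametric classes with a moment bound. Each answer then has a convex region. If $A$ is defined by a bound on a convex function of the gaps, such as $\Delta_{\min}^{-1}$ or $\sum_k\Delta_k^{-2}$, then $m\le K^2$. Section 3.1 shows that for exponential families, convexity of the sets of means is enough.

We will use two elementary bounds:

$$
h_\gamma\le\gamma\, d,\qquad\qquad h_\gamma\ge2\gamma\,h_{1/2}\quad\text{for }\gamma\le\tfrac12. \tag{2}
$$

They follow from $1-x^\gamma\le-\gamma\ln x$ and from $q^{1-\gamma}p^\gamma\le(1-2\gamma)q+2\gamma\sqrt{qp}$. The letters $c$ and $C$ denote positive constants, universal unless stated otherwise.

### 2.2 Algorithmic ingredients

> **Algorithm 1.** Input: the cells, exponents $\alpha,\beta\in(0,1)$, a rate $0<v<V_{\alpha,\beta}(A)$, and $\delta$.
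>
> Set $E_0^S=1$ for every cell $S$. For $t=1,2,\dots$:
>
> 1. Form the distribution $p_t(B,\Lambda)\propto(E_{t-1}^B)^{-\alpha/2}(E_{t-1}^\Lambda)^{-\beta/2}$ on pairs.
> 2. Get an allocation $w_t$ and functions $e_t^S$ from Lemma 1, applied to $p_t$.
> 3. Draw $k_t\sim w_t$ and observe a sample $X_t$ of that arm.
> 4. Set $E_t^S=E_{t-1}^S\,e_t^S(k_t,X_t)$ for every cell $S$.
> 5. If some $i$ with $A_i\neq\emptyset$ has $E_t^\Lambda\ge m/\delta$ for all its alternative cells $\Lambda$, stop and recommend $i$.

**Sampling rule.** In (1) the allocation is chosen after the reference, which the learner does not know. The next lemma shows that, once weights on the pairs are fixed, the learner can move first and make progress whatever it observes. It is proved in Appendix A.

**Lemma 1.** Let $0<v<V_{\alpha,\beta}(A)$, and let $p$ be a distribution on pairs with full support. There exist $w\in\triangle_K$ and, for each cell $S$, a measurable function $e^S:[K]\times\mathcal X\to(0,\infty)$ such that

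$$
\sum_k w^k\int e^S(k,x)\,\mu^k(dx)\le1\qquad\text{for every cell $S$ and every }\mu\in S, \tag{3}
$$

$$
\sum_{(B,\Lambda)}p(B,\Lambda)\,e^B(k,x)^{-\alpha/2}\,e^\Lambda(k,x)^{-\beta/2}\le1-\frac v2\qquad\text{for every }k\text{ and }x. \tag{4}
$$

They can be chosen measurably in $p$.

For finite $\mathcal X$, the proof obtains them from a finite-dimensional convex feasibility problem. Checking (3) takes one linear maximisation over each cell.

**Stopping and recommendation rules.** By (3), $E^S$ is a non-negative supermartingale under every bandit in $S$. Ville's inequality gives

$$
\mathbb P_\mu\big(\sup\nolimits_tE_t^S\ge x\big)\le1/x\qquad\text{for }\mu\in S. \tag{5}
$$

A bandit for which $i$ is wrong lies in an alternative cell of $i$. So the algorithm recommends $i$ there with probability at most $\delta/m$. At most $m$ answers can be recommended, hence the algorithm is $\delta$-correct.

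The algorithm need not stop outside $A$. If this matters, one can alternate its rounds with those of any other algorithm, running both at level $\delta/2$.

### 2.3 Proof scheme and sample complexity results

Let $W_t=\sum_{(B,\Lambda)}(E_t^B)^{-\alpha/2}(E_t^\Lambda)^{-\beta/2}$. Then $W_0=m$, and (4) gives $W_t\le e^{-v/2}W_{t-1}$. Each term is at most the sum. Hence, for every sequence of observations and every pair,

$$
\alpha\ln E_t^B+\beta\ln E_t^\Lambda\ \ge\ vt-2\ln m. \tag{6}
$$

Let $\mu\in A$ lie in the target cell $B$, and put $Y=\ln\sup_tE_t^B$. By (6), all alternative cells of $i^*(\mu)$ have reached the threshold as soon as $vt\ge\alpha Y+\beta\ln(m/\delta)+2\ln m$. By (5), $\mathbb P_\mu(Y\ge y)\le e^{-y}$, so $\mathbb E_\mu Y\le1$. This proves the following.

**Theorem 1.** Under Assumption 1, Algorithm 1 is $\delta$-correct. For all $\mu\in A$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,

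$$
\tau\le\left\lceil\frac{\alpha\ln(1/\varepsilon)+\beta\ln(1/\delta)+3\ln m}{v}\right\rceil .
$$

Moreover, $\mathbb E_\mu[\tau]\le1+\big(\alpha+\beta\ln(1/\delta)+3\ln m\big)/v$.

For the converse, we run an arbitrary algorithm on the reference $\xi$ and use its expected sampling proportions as the move $w$ in (1).

**Theorem 2.** Under Assumption 1, for all $0<\delta\le\varepsilon\le1/10$,

$$
c\,G_{\delta,\varepsilon}(A)\le n_{\delta,\varepsilon}(A)\le(4+3\ln m)\,G_{\delta,\varepsilon}(A),
$$

$$
c\,G_{\delta}(A)\le\bar n_{\delta}(A)\le(4+3\ln m)\,G_{\delta}(A).
$$

The lower bounds hold without Assumption 1.

The upper bounds follow from Theorem 1 by letting $v\uparrow V_{\alpha,\beta}(A)$ and using $V_{\alpha,\beta}(A)\le2$. The lower bounds are proved in Appendix B. Applying the two bounds to nested targets describes what a single algorithm can achieve on the whole model.

**Theorem 3.** Let $\delta\le1/10$ and $f:\mathcal M\to[1,\infty]$. Below, $s$ ranges over the reals for which $\{f\le s\}$ is non-empty.

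1. If a $\delta$-correct algorithm has $\mathbb E_\mu[\tau]\le f(\mu)$ for all $\mu\in\mathcal M$, then $G_\delta(\{f\le s\})\le Cs$ for all $s$.
2. Suppose that for all $s$, $G_\delta(\{f\le s\})\le s$ and $\{f\le s\}$ satisfies Assumption 1 with at most $m$ pairs. Then one $\delta$-correct algorithm satisfies, for all $\mu\in\mathcal M$,

$$
\mathbb E_\mu[\tau]\le C f(\mu)\left(\ln(2m)+\frac{\ln\log_2(2f(\mu))}{\ln(1/\delta)}\right).
$$

The proof is in Appendix C. For finite $\mathcal M$, which is Chernoff's setting [5], the theorem applies to every $f$.

## 3 Instantiations

### 3.1 Exponential families: two characteristic times

Suppose, as in [8], that the arms belong to a one-parameter exponential family, with means in a compact interval $J$ inside the open interval of possible means. We identify bandits with points of $J^K$ and define

$$
\Gamma_{\delta,\varepsilon}(A)=\sup_{\xi\in J^K}\ \min\Big\{T(\xi,A)\ln\tfrac1\varepsilon,\ \ \min_{i\in\mathcal I}T(\xi,\neg i)\ln\tfrac1\delta\Big\}.
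$$

Thus $A$ is hard when some bandit makes it slow both to rule out $A$ and to certify any answer. A reference $\xi=\mu\in A$ gives the usual bound $T^*(\mu)\ln(1/\delta)$.

**Theorem 4.** Suppose that Assumption 1 holds with cells that are convex subsets of $J^K$. For $0<\delta\le\varepsilon\le1/10$,

$$
c\,\Gamma_{\delta,\varepsilon}(A)\ \le\ n_{\delta,\varepsilon}(A)\ \le\ C\,\Gamma_{\delta/m,\ \varepsilon/m}(A),
$$

where $C$ depends only on the family and on $J$. With $\varepsilon=1/10$, the same bounds hold for $\bar n_\delta(A)$.

If $\varepsilon\le1/m$, then $\Gamma_{\delta/m,\varepsilon/m}\le2\Gamma_{\delta,\varepsilon}$, so the sample complexity is determined up to a constant. The proof is in Appendix D.

### 3.2 Bernoulli arms: leading constants

**Proposition 1.** Consider Bernoulli arms with means in $[\eta,1-\eta]$ for a fixed $\eta>0$, under Assumption 1.

1. If each $A_i$ is compact, then $\bar n_\delta(A)/\ln(1/\delta)\to\sup_{\mu\in A}T^*(\mu)$ as $\delta\to0$. Algorithm 1 attains this limit when it is finite.
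2. Let $\delta\le\varepsilon$. Let $U$ be the value of (1) when the bracket is replaced by $d(\xi^k,\mu^k)/\ln(1/\varepsilon)+d(\xi^k,\lambda^k)/\ln(1/\delta)$. As $\ln(2m)/\ln(1/\varepsilon)\to0$, uniformly in $K$, in $\delta$ and in the problem,

$$
1-o(1)\le U\,n_{\delta,\varepsilon}(A)\le2+o(1).
$$

This is also proved in Appendix D.

### 3.3 Problems with many answers

Thresholding, Top-$k$ and ranking have exponentially many answers. In an unstructured model, however, each $\neg i$ is cut out by polynomially many half-spaces. Guessing the answer and then verifying it, as in [14], confines the number of answers to a term free of $\delta$.

**Proposition 2.** Let $\delta\le1/10$. Suppose that each non-empty $A_i$, taken as a target, satisfies Assumption 1 with at most $m_1$ pairs. Let $g=\max_iG_\delta(A_i)$ over these $i$. Then

$$
c\,\big(\bar n_{1/10}(A)+g\big)\le\bar n_\delta(A)\le C\,\big(\bar n_{1/10}(A)+g\ln(2m_1)\big).
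$$

The proof is in Appendix C.

## 4 Examples

The first two examples use Bernoulli arms, and the others use Gaussian arms of unit variance.

**The logarithm is needed.** Let $\mathcal M=A$ consist of $N\ge2$ vectors of $\{1/4,3/4\}^K$ that pairwise differ in at least $K/4$ coordinates. Such sets exist for $K\ge C\ln N$. The query is to name the bandit, so $m=N(N-1)$. Uniform $w$, inequality (2) and the triangle inequality for $\sqrt{h_{1/2}}$ give $G_{1/10}(A)\le C$. But $n$ binary observations identify a uniformly drawn bandit with probability at most $2^n/N$. Hence $n_{1/10,1/10}(A)\ge c\ln m$.

**Relative entropy cannot serve as the general payoff.** Take one arm, with mean either $\mu$ or $\lambda<\mu$, and $A=\{\mu\}$. As $\lambda\to0$ we have $T^*(\mu)\to0$. But $h_\beta$ is at most the total variation distance, so the reference $\xi=\mu$ gives $G_\delta(A)\ge1/\mu$.

**Unit-Sum.** Consider Best Arm with means in the simplex, and $A=\{\max_k\mu^k\ge0.9\}$. Sampling the best arm shows that $T^*\le13$ on $A$. The reference $\xi=(1/K,\dots,1/K)$ lies in the closure of every $\neg i$. Answering $w$ by the vertex of its least-weighted arm gives $T(\xi,A)\ge K$. So $\Gamma_{\delta,\varepsilon}(A)\ge K\ln(1/\varepsilon)$, which recovers an obstruction found in [22].

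**Minimum Threshold.** The means lie in $[-1,1]$, and the query is whether one of them is negative. Split the arms into groups of sizes $K_1,\dots,K_R$. Let $A$ require each group $r$ to contain a mean at most $-\Delta_r$, where $0<\Delta_r\le1$. Then $m=\prod_rK_r$, and Appendix E shows that

$$
2H\le\Gamma_{\delta,\varepsilon}(A)\le8H,\qquad H=\min_r\frac{\max\{K_r\ln(1/\varepsilon),\ \ln(1/\delta)\}}{\Delta_r^2}. \tag{7}
$$

A similar trade-off is known for finding good arms [15]. With $K_r=4^r$ and $\Delta_r^2=2^{r-R}$, we have $T^*\le2$ on $A$. Yet for $\ln10\le\ln(1/\delta)\le K$, the complexity $\bar n_\delta(A)$ equals $\sqrt{K\ln(1/\delta)}$ up to a factor $O(\ln^2K)$. Comparing $\delta=1/10$ with $\delta=e^{-\sqrt K}$ shows that it is not the sum of the asymptotic bound and a term free of $\delta$, even up to logarithms.

**Pure Nash equilibria.** The arms are the $K\ge2$ entries of a matrix with values in $[0,1]$. The answer is the position of its strict saddle point, or "none". Let $A$ be the set of matrices that have a strict saddle point and $T^*\le s$. Appendix E shows that

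$$
m\le K^2\qquad\text{and}\qquad\Gamma_{\delta,\varepsilon}(A)\le8s\ln(1/\delta). \tag{8}
$$

As a result, one $\delta$-correct algorithm has

$$
\mathbb E_\mu[\tau]\le C\,T^*(\mu)\big(\ln(K/\delta)+\ln\log_2(2T^*(\mu))\big)
$$

at every matrix with a strict saddle point. Maiti et al. [19] reach the lower bound up to logarithms with an algorithm designed for this problem. Here it is enough to evaluate the game.

## 5 Conclusion

Adding a reference move to the Pure Exploration Game, and tuning the divergence to the confidence level, gives a value that bounds the sample complexity from both sides at every $\delta\le1/10$. The overhead of the algorithm is the regret of exponential weights on the cells. No concentration of estimated means enters the analysis.

The characterisation loses its force when a single answer needs exponentially many cells, as in deep game trees. The first example shows that (1) cannot be tight for all problems. We have also not analysed the running time. An implementation of Lemma 1 with a few best-response calls per round, in the spirit of [8], is left open.

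## References

[1] P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[2] D. Blackwell and M. A. Girshick. *Theory of Games and Statistical Decisions*. Wiley, 1954.

[3] F. Chen and A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. COLT, 2025.

[4] L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[5] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

[7] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.

[8] R. Degenne, W. M. Koolen and P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.

[9] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

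[10] D. J. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.

[11] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[12] A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 2015.

[13] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.

[14] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[15] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.

[16] J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.

[17] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. COLT, 2020.

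[18] H. Liu, C.-Y. Wei and J. Zimmert. Decision making in hybrid environments: a model aggregation approach. COLT, 2025.

[19] A. Maiti, R. Boczar, K. Jamieson and L. J. Ratliff. Near-optimal pure exploration in matrix games: a generalization of stochastic bandits and dueling bandits. arXiv:2310.16252, 2023.

[20] A. Pensia, V. Jog and P.-L. Loh. The sample complexity of simple binary hypothesis testing. COLT, 2024.

[21] R. Poiani, M. Bernasconi and A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. Preprint, 2025.

[22] M. Simchowitz, K. Jamieson and B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.

[23] R. Sibson. Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1969.

[24] A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. COLT, 2023.

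[25] J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## A The one-round design

We prove Lemma 1. Write $V=V_{\alpha,\beta}(A)\le2$, and let $\mathcal S$ be the set of cells. Put $\gamma_S=\alpha$ for target cells and $\gamma_S=\beta$ for alternative cells. Let $r_S$ be half the $p$-mass of the pairs that contain $S$. Then $r$ is a probability vector with positive entries.

Choose $R\ge1$ with $R^{-\min(\alpha,\beta)}\le(V-v)/2$, and let

$$
Z=\Big\{z\in(0,R]^{\mathcal S}:\ \sum_Sr_Sz_S^{-\gamma_S}\le1-v/2\Big\}.
$$

This set is convex and contains $(R,\dots,R)$. It is compact, because its points satisfy $z_S\ge r_S^{1/\gamma_S}$. Since $\sqrt{xy}\le(x+y)/2$, condition (4) holds whenever $(e^S(k,x))_S\in Z$ for all $k$ and $x$.

### A.1 One bandit in each cell

**Lemma 2.** For any choice of $\mu_S\in S$, $S\in\mathcal S$, there are an arm $k$ and a measurable $z:\mathcal X\to Z$ such that $\int z_S\,d\mu_S^k\le1$ for all $S$.

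*Proof.* Fix an arm $k$ and let $M(x)=\max_S\mu_S^k(x)$. For $\rho>0$ and $M(x)>0$, let $q_\rho(x)$ be the unique positive solution of

$$
\sum_Sr_S\left(\frac{\mu_S^k(x)}{q_\rho(x)}\right)^{\gamma_S}=\rho. \tag{9}
$$

Set $q_\rho(x)=0$ where $M(x)=0$. Every term of (9) is at most $\rho$, and at least one of the powers is at least $\rho$. Therefore

$$
M\min_S(r_S/\rho)^{1/\gamma_S}\le q_\rho\le M\max_S\rho^{-1/\gamma_S}.
$$

By dominated convergence, $\int q_\rho\,d\nu_0$ is continuous in $\rho$. It tends to $\infty$ as $\rho\to0$ and to $0$ as $\rho\to\infty$. Choose $\rho_k$ for which it equals $1$, and let $\xi^k=q_{\rho_k}$. Integrating (9) against $\xi^k$ gives

$$
1-\rho_k=\sum_Sr_S\,h_{\gamma_S}(\xi^k,\mu_S^k)=\frac12\sum_{(B,\Lambda)}p(B,\Lambda)\Big[h_\alpha(\xi^k,\mu_B^k)+h_\beta(\xi^k,\mu_\Lambda^k)\Big].
$$

Doing this for every arm defines a reference $\xi$. By (1), some $w$ makes the $w$-average of every bracket at least $V$. Hence some arm $k$ has $\rho_k\le1-V/2$.

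For this arm let $z_S=\min\{\xi^k/\mu_S^k,R\}$, with $z_S=R$ where $\mu_S^k=0$. Then $\int z_S\,d\mu_S^k\le\int\xi^k\,d\nu_0=1$. Where $M>0$, equation (9) gives

$$
\sum_Sr_Sz_S^{-\gamma_S}\le\rho_k+R^{-\min(\alpha,\beta)}\le1-v/2.
$$

Where $M=0$, we have $z=(R,\dots,R)\in Z$. ∎

### A.2 All bandits at once

Let $\mathcal Y$ be the set of $(w,y^1,\dots,y^K)$ with $w\in\triangle_K$, $y^k\in L^\infty(\nu_0;\mathbb R^{\mathcal S})$, and $y^k(x)\in w^kZ$ for almost every $x$. The last condition says that $\langle a,y^k\rangle\le w^k\max_{z\in Z}\langle a,z\rangle$ almost everywhere, for every rational vector $a$. Each of these constraints is convex and weak-$*$ closed. As $\mathcal Y$ is bounded, it is convex and weak-$*$ compact.

For each cell $S$ and $\mu\in S$, consider the weak-$*$ continuous linear functional

$$
F_{S,\mu}(w,y)=\sum_k\int y_S^k\,d\mu^k.
$$

We claim that some point of $\mathcal Y$ has $F_{S,\mu}\le1$ for all $(S,\mu)$. By compactness it is enough to treat finitely many functionals. If no point worked for them, separation in finite dimension would give a convex combination of them that exceeds $1$ everywhere on $\mathcal Y$. Because the cells are convex, this combination can be written as $\sum_Sa_SF_{S,\mu_S}$, with $a$ a probability vector and $\mu_S\in S$. Take $k$ and $z$ from Lemma 2. The point with $w^k=1$, $y^k=z$ and all other components zero lies in $\mathcal Y$, and the combination is at most $1$ there. This contradiction proves the claim.

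Given such a point, set $e^S(k,x)=y_S^k(x)/w^k$. Use the value $(R,\dots,R)$ when $w^k=0$ and on the exceptional null sets. Then (3) and (4) hold.

For measurability, apply the construction with some $v'\in(v,V)$. A solution for $(p,v')$ also solves $(p',v)$ for all $p'$ in a neighbourhood of $p$. Countably many such neighbourhoods cover the distributions of full support, and we use the first one that contains the given distribution. ∎

## B Lower bound

Let $N_n^k$ be the number of pulls of arm $k$ in the first $n$ rounds. An algorithm that has stopped is continued by pulling arm $1$.

**Lemma 3.** There is a universal $c_0>0$ with the following property. Let $0<\gamma\le1/\ln10$, and let $\xi,\lambda$ be bandits. Let $F$ be an event determined by the first $n$ rounds, with $\mathbb P_\xi(F)\ge1/2$ and $\mathbb P_\lambda(F)\le2e^{-1/\gamma}$. Then

$$
\sum_k\mathbb E_\xi[N_n^k]\,h_\gamma(\xi^k,\lambda^k)\ge c_0.
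$$

*Proof.* Under $\mathbb P_\xi$, the ratio $L_t=\prod_{s\le t}\lambda^{k_s}(X_s)/\xi^{k_s}(X_s)$ is a non-negative supermartingale. Let $\sigma$ be the minimum of $n$ and the first time at which $L_t\ge20$. Given the past and $k_t$, the expectation of $L_{t-1}^\gamma-L_t^\gamma$ is $L_{t-1}^\gamma h_\gamma(\xi^{k_t},\lambda^{k_t})$. Summing over $t\le\sigma$ and using $20^\gamma\le4$,

$$
1-\mathbb E_\xi[L_\sigma^\gamma]\le4\sum_k\mathbb E_\xi[N_n^k]\,h_\gamma(\xi^k,\lambda^k).
$$

The function $\phi(x)=1-x^\gamma+\gamma(x-1)$ is non-negative on $[0,\infty)$ and strictly decreasing on $[0,1]$. As $\mathbb E_\xi[L_\sigma]\le1$, the left side above is at least $\mathbb E_\xi[\phi(L_\sigma)]$.

Let $y=5e^{-1/\gamma}\le1/2$. Then $\mathbb P_\xi(F,\ L_n>y)\le\mathbb P_\lambda(F)/y\le2/5$. Also $\mathbb P_\xi(\sigma<n)\le1/20$ by Ville's inequality. Hence $L_\sigma\le y$ with probability at least $1/2-2/5-1/20=1/20$, and the sum in the statement is at least $\phi(y)/80$.

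Finally, $\phi(y)=1-5^\gamma/e-\gamma(1-y)$ is positive and continuous in $\gamma\in(0,1/\ln10]$, with limit $1-1/e$ at $0$. So it is bounded below by a positive constant. ∎

*Proof of the lower bounds in Theorem 2.* Take a $\delta$-correct algorithm with $\mathbb P_\mu(\tau>n)\le\varepsilon$ on $A$. For $\mu\in A$, $i=i^*(\mu)$ and $\lambda\in\neg i$, the event $F_i=\{\tau\le n,\ \hat\imath=i\}$ satisfies

$$
\mathbb P_\lambda(F_i)\le\delta,\qquad\mathbb P_\mu(F_i^c)\le\varepsilon+\delta\le2\varepsilon. \tag{10}
$$

In particular $n\ge1$. Given $\xi$, play $w=\mathbb E_\xi[N_n]/n$. If $\mathbb P_\xi(F_i)\ge1/2$, apply Lemma 3 to $\lambda$ with $\gamma=\beta$. Otherwise apply it to $\mu$ and $F_i^c$ with $\gamma=\alpha$. In both cases the payoff of $(\mu,\lambda)$ in (1) is at least $c_0/n$. Thus $n\ge c_0G_{\delta,\varepsilon}(A)$.

Markov's inequality gives $n_{\delta,1/10}(A)\le10\,\bar n_\delta(A)$, which yields the bound in expectation. ∎

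## C Restarts

**Lemma 4.** Let $A^{(1)}\subseteq A^{(2)}\subseteq\cdots$ be subsets of $\mathcal M$. Let $n_\ell>0$ satisfy $2\le n_{\ell+1}/n_\ell\le5$, and $n_\ell\ge n_{\delta/(2\ell^2),\,1/10}(A^{(\ell)})$ whenever $A^{(\ell)}\ne\emptyset$. Then one $\delta$-correct algorithm has $\mathbb E_\mu[\tau]\le3n_\ell$ for all $\ell$ and all $\mu\in A^{(\ell)}$.

*Proof.* In phase $\ell$, run the algorithm for $A^{(\ell)}$ on fresh samples for at most $n_\ell$ rounds, and stop if it does. Skip empty targets. The error probability is at most $\sum_\ell\delta/(2\ell^2)\le\delta$. For $\mu\in A^{(\ell)}$, each phase from $\ell$ on fails to stop with probability at most $1/10$. So

$$
\mathbb E_\mu[\tau]\le\sum_{j\le\ell}n_j+\sum_{j>\ell}10^{\ell-j}n_j\le3n_\ell.\qquad∎
$$

*Proof of Theorem 3.* Part 1 follows from Theorem 2, since $\bar n_\delta(\{f\le s\})\le s$.

For part 2, let $A^{(\ell)}=\{f\le2^\ell\}$. Apply Theorem 1 at level $\delta/(2\ell^2)$, with $\varepsilon=1/10$, $\alpha=1/\ln10$, $\beta=1/\ln(1/\delta)$ and $v=2^{-\ell-1}$. It allows $n_\ell=C2^\ell(\ln(2m)+\beta\ln\ell)$ in Lemma 4. For each $\mu$ with $f(\mu)<\infty$, take the least $\ell\ge1$ with $2^\ell\ge f(\mu)$. ∎

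*Proof of Proposition 2.* We have $\bar n_\delta(A)\ge\bar n_{1/10}(A)$ and $\bar n_\delta(A)\ge\bar n_\delta(A_i)\ge cG_\delta(A_i)$. This gives the lower bound.

For the upper bound, make attempts $\ell=1,2,\dots$ on fresh samples. First run a $1/10$-correct algorithm with expected time at most $2\bar n_{1/10}(A)$ on $A$, for at most $20\bar n_{1/10}(A)$ rounds. If it returns $i$ with $A_i\ne\emptyset$, run Algorithm 1 for $A_i$ at level $\delta/(2\ell^2)$. Use the exponents of the previous proof and $v=1/(2g)$, and allow $Cg(\ln(2m_1)+\ln\ell)$ rounds.

Only the second stage may stop the procedure, so it is $\delta$-correct. On $A$, each attempt stops with probability at least $0.8\times0.9$. Summing the costs gives the bound. ∎

## D Exponential families

### D.1 Proof of Theorem 4

**Lower bound.** Use $\xi$, $w$ and $F_i$ as in Appendix B. If $\mathbb P_\xi(F_i)\ge1/2$ for some $i$, Lemma 3 and (2) give $n\sum_kw^kd(\xi^k,\lambda^k)\ge c_0\ln(1/\delta)$ for all $\lambda\in\neg i$. Otherwise they give $n\sum_kw^kd(\xi^k,\mu^k)\ge c_0\ln(1/\varepsilon)$ for all $\mu\in A$. Hence $n\ge c_0\Gamma_{\delta,\varepsilon}(A)$. Markov's inequality again handles the expectation.

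**A convex enlargement.** Let $\mathcal P$ be the set of finite mixtures of laws of the family with means in $J$. Write $\bar P\in J$ for the mean of $P\in\mathcal P$. Replace $\mathcal M$, $A$ and the cells by their preimages in $\mathcal P^K$ under the mean map, and let the answer depend on the means alone. The new target $\tilde A$ satisfies Assumption 1 with the same $m$. An algorithm for the enlarged problem also solves the original one.

The second moments of the laws in $\mathcal P$ are bounded by some $M_2$. By Cauchy–Schwarz,

$$
(\bar P-\bar P')^2\le\int x^2\big(\sqrt P+\sqrt{P'}\big)^2d\nu_0\int\big(\sqrt P-\sqrt{P'}\big)^2d\nu_0\le8M_2\,h_{1/2}(P,P').
$$

So the mean is Lipschitz on $\mathcal P$ for the metric $\sqrt{h_{1/2}}$. Extend it to all densities with the same Lipschitz constant, and clip the extension to $J$. Denote its value at $Q$ by $\bar Q$. The variances in the family are bounded below on $J$, so $d(x,y)\le\kappa(x-y)^2$ on $J^2$ for some $\kappa$. With $c_1=1/(8M_2\kappa)$,

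$$
h_{1/2}(Q,P)\ge c_1\,d(\bar Q,\bar P)\qquad\text{for all densities }Q\text{ and all }P\in\mathcal P. \tag{11}
$$

**Upper bound.** Let $a=\ln(m/\varepsilon)\le b=\ln(m/\delta)$, and assume that $\Gamma=\Gamma_{\delta/m,\varepsilon/m}(A)$ is finite. Take $\alpha=1/2$ and $\beta=a/(2b)$. Given a reference $(Q^k)_k$, let $\xi^k=\bar Q^k$. By (2) and (11), a pair with mean vectors $\mu,\lambda$ has payoff at least

$$
c_1a\sum_kw^k\left[\frac{d(\xi^k,\mu^k)}a+\frac{d(\xi^k,\lambda^k)}b\right].
$$

If $aT(\xi,A)\le\Gamma$, the allocation attaining $T(\xi,A)$ makes the sum at least $1/\Gamma$. Otherwise $bT(\xi,\neg i)\le\Gamma$ for some $i$, and we play the allocation attaining $T(\xi,\neg i)$. The answers of $\mu$ and $\lambda$ differ, so one of the two lies in $\neg i$. Since $a\le b$, the sum is again at least $1/\Gamma$.

Hence $V_{\alpha,\beta}(\tilde A)\ge c_1a/\Gamma$. With $v=c_1a/(2\Gamma)$, both bounds of Theorem 1 are at most $1+4a/v=1+8\Gamma/c_1$. A reference in $A$ shows that $\Gamma\ge1/\max_{J^2}d$, which absorbs the additive $1$. ∎

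### D.2 Proof of Proposition 1

For $x\in[0,1]$, $y\in[\eta,1-\eta]$ and $\gamma\in(0,1)$, the Bernoulli laws satisfy

$$
h_\gamma(x,y)\ge\gamma(1-\gamma)\eta^\gamma\,d(x,y). \tag{12}
$$

For $0<x<1$, let $u\ge\eta$ be the likelihood ratio of $y$ to $x$. The two divergences are the expectations under $x$ of $1-u^\gamma+\gamma(u-1)$ and of $u-1-\ln u$. Both functions vanish at $1$ with their derivatives, and their second derivatives have ratio $\gamma(1-\gamma)u^\gamma$. This gives (12), and the endpoints follow by continuity.

**Part 1.** The lower bound is $\mathbb E_\mu[\tau]\ge T^*(\mu)\,d(\delta,1-\delta)$, from [11]. For the upper bound, suppose $D=\inf_{\mu\in A}1/T^*(\mu)>0$, and fix $0<\theta<\min(D,1)$. Choose $r>0$ so that distinct sets $A_i$ are more than $2r$ apart in sup norm, and so that changing $x$ by at most $r$ changes $d(x,y)$ by at most $\theta$ for all $y\in[\eta,1-\eta]$.

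If $\xi$ is within $r$ of some $\mu_0\in A$, play the oracle allocation of $\mu_0$ with weight $1-\theta$ and the uniform allocation with weight $\theta$. Otherwise play uniformly. Take $\alpha=1/2$.

A pair with $\|\mu-\xi\|_\infty>r$ has payoff at least $\theta r^2/(2K)$, because $h_{1/2}(x,y)\ge(x-y)^2/2$. For any other pair, $\mu$ has the same answer as $\mu_0$. By (12), its payoff is at least $\beta(1-\beta)\eta^\beta(1-\theta)(D-\theta)$.

As $\theta$ is arbitrary, $\liminf_{\beta\to0}V_{1/2,\beta}(A)/\beta\ge D$. Apply Theorem 1 with $\beta=(\ln(1/\delta))^{-1/2}$ and $v=(1-\beta)V_{1/2,\beta}(A)$.

**Part 2.** Use $\xi$, $w$ and (10), and let $q=\mathbb P_\xi(F_i)$. The chain rule and data processing for relative entropy [6] give

$$
n\sum_kw^kd(\xi^k,\lambda^k)\ge q\ln\tfrac1\delta-\ln2,\qquad n\sum_kw^kd(\xi^k,\mu^k)\ge(1-q)\ln\tfrac1\varepsilon-2\ln2.
$$

So $nU\ge1-3\ln2/\ln(1/\varepsilon)$.

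Conversely, let $u=\sqrt{\ln(2m)\ln(1/\varepsilon)}$, $\alpha=u/\ln(1/\varepsilon)$ and $\beta=u/\ln(1/\delta)\le\alpha$. Then $\alpha\to0$ and $(\ln m)/u\to0$. By (12), $V_{\alpha,\beta}(A)\ge(1-\alpha)\eta^\alpha uU$. Theorem 1 gives $n_{\delta,\varepsilon}(A)\le1+(2+o(1))/U$. Finally, $U\le2\ln(1/\eta)/\ln(1/\varepsilon)=o(1)$. If $U=0$, the statement is read as $n_{\delta,\varepsilon}(A)=\infty$, which the lower bound shows. ∎

## E Computations for the examples

Throughout, $a=\ln(1/\varepsilon)\le b=\ln(1/\delta)$ and $d(x,y)=(x-y)^2/2$.

### E.1 Minimum Threshold

We prove (7). Call the two answers "negative" and "non-negative".

For the upper bound, let $r$ attain $H$. If an arm of group $r$ has $\xi^k\le-\Delta_r/2$, sampling it gives $T(\xi,\neg\text{negative})\le8/\Delta_r^2$. Otherwise, sampling the group uniformly gives $T(\xi,A)\le8K_r/\Delta_r^2$.

For the lower bound, let $\xi$ have one mean equal to $-\Delta_r$ in each group with $b\ge K_ra$, and all other means zero. Then $bT(\xi,\neg\text{negative})\ge2H$ and $T(\xi,\neg\text{non-negative})=\infty$. Given $w$, lower the least-weighted arm of each remaining group $r$ to $-\Delta_r$. This gives a point of $A$ whose payoff is at most the largest $\Delta_r^2/(2K_r)$ among those groups. So $aT(\xi,A)\ge2H$. ∎

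### E.2 Pure Nash equilibria

We prove (8). A strict saddle point at a given position is described by fewer than $K$ comparisons $\mu^k>\mu^l$. Hence $\neg i$ is a union of fewer than $K$ convex sets. Also, $\mu\in A_i$ exactly when some $w$ satisfies

$$
\mu^k-\mu^l\ge\sqrt{\tfrac2s\big(\tfrac1{w^k}+\tfrac1{w^l}\big)}
$$

for all these comparisons. The right side is convex in $w$. So $A_i$ is convex and $m\le K^2$.

Suppose that $T(\xi,A)>8s$. The minimax theorem for games in which one player has finitely many moves [2] gives a finitely supported law on $A$ with $\mathbb E(\mu^k-\xi^k)^2\le1/(4s)$ for every $k$. Draw $\mu$ and $\mu'$ independently from it, and let $w$ and $w'$ be their oracle allocations.

Consider the matrix equal to $\mu^k$ where $w^k\ge w'^k$, and to $\mu'^k$ elsewhere. If the answers of $\mu$ and $\mu'$ differ, it is an alternative to at least one of them. In that case

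$$
\frac2s\le\sum_k\min(w^k,w'^k)(\mu^k-\mu'^k)^2\le2\sum_kw'^k(\mu^k-\xi^k)^2+2\sum_kw^k(\mu'^k-\xi^k)^2.
$$

By independence, the right side has expectation at most $1/s$. So the answers differ with probability at most $1/2$, and some answer $i$ has probability at least $1/2$.

The conditional mean $\bar\mu$ given this answer lies in $A_i$, and $(\bar\mu^k-\xi^k)^2\le1/(2s)$ for all $k$. In the Euclidean norm weighted by the oracle allocation of $\bar\mu$, every $\lambda\in\neg i$ is at distance at least $\sqrt{2/s}$ from $\bar\mu$. It is therefore at distance at least $\sqrt{1/(2s)}$ from $\xi$. This gives $T(\xi,\neg i)\le4s$.

Hence $\Gamma_{\delta,\varepsilon}(A)\le\max(8sa,4sb)\le8sb$. The bound on $\mathbb E_\mu[\tau]$ follows from Theorem 4 and Lemma 4, with $s=2^\ell$ and $n_\ell=C2^\ell\ln(K\ell/\delta)$. ∎
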